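\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\rr}{\mathbf r}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Compactly supported non-semicircular limits\\ for matrices with ergodic diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric random matrices whose diagonals are independent, centred, stationary processes with uniformly bounded moments. We give an explicit ensemble with unit variances, in which every diagonal comes from an irrational rotation, whose empirical spectral distribution (ESD) converges to a compactly supported law other than the semicircle law. Variants have their spectral edge on either side of $2$. We then determine how far this can go. A limit law is compactly supported exactly when the largest variance of a matrix element, taken between arbitrary unit vectors, tends to $0$. Its edge is then at most $2\sqrt2\,\sigma$, where $\sigma^2$ is the asymptotic maximal row variance. Otherwise it has Gaussian tails. The constant $2\sqrt2$ is optimal if some diagonals, depending on the dimension, may vanish.
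\end{abstract}

\section{Introduction}
Wigner's semicircle law \cite{Wigner} tolerates a good deal of dependence along the diagonals of a matrix, as long as different diagonals are independent. It was proved for summable correlations in \cite{FL13}. In answer to a question of Deninger, L\"owe \cite{Loewe} extended it to ergodic diagonals whose correlations tend to $0$. The proof uses that this decay is uniform over the diagonals. At the other extreme are Toeplitz matrices, whose limit law has unbounded support \cite{BDJ,HM}. Intermediate models include equicorrelated diagonals \cite{FL12}, randomly signed Toeplitz matrices \cite{BLMST} and the related block circulant matrices \cite{KKM}. In all of them the limit is either semicircular or of unbounded support. The semicircle law also appears in other models built from few random variables \cite{ALY,BT}. Other compactly supported limits are known to come from variance profiles, see e.g.\ \cite{CFK}, but we know of no earlier example with independent diagonals and unit variances.

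In this note we ask what remains of the theorem of \cite{Loewe} when uniform decay is given up. We construct ergodic diagonals of variance $1$ for which the crossing partitions survive in the limit, although the limit law has compact support. The same law arises when each diagonal has a finite range of dependence, so uniformity is indispensable. We then characterise compact support for arbitrary independent stationary diagonals with bounded moments, and we find the optimal bound for the edge in this class.

The closest general result is the intrinsic freeness theorem of \cite{BBvH}. For Gaussian matrices it confines the limit law to $[-2\sigma,2\sigma]$, provided that the covariance matrix of the entries tends to $0$ in norm. For independent diagonals this norm is merely bounded. We use the smaller weak variance $\sigma_*^2$, which cannot replace it for general Gaussian matrices \cite[Section 8.1]{BBvH}. For stationary diagonals it turns out that $\sigma_*\to0$ is necessary and sufficient for compact support, and that the price in the bound $2\sigma$ is exactly a factor $\sqrt2$.

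Some of our ideas come from elsewhere. The construction imitates the commuting lattices of time-frequency shifts in \cite{Rieffel}, by means of a standard identity for bracket polynomials. Pair partitions with bipartite crossing graph, and their link with the classical convolution of two semicircle laws, occur in \cite{LSY}. The passage from a large exponential sum to Freiman's theorem follows Gowers \cite{Gowers}, and the alternating form we meet is that of the symmetry argument of Green and Tao \cite{GT}.

Section 2 describes the model and states two theorems. Section 3 contains the construction. Section 4 proves the general bound and ends with an example on unbounded variances.

\section{Main Results}
For each $n$ let $a(p,q)=a(q,p)$, $1\le p,q\le n$, be real random variables, whose law may depend on $n$. We assume:
\begin{itemize}
\item[(A1)] $\E a(p,q)=0$, $\E a(p,q)^2\le1$, and $\sup_{n,p,q}\E|a(p,q)|^k<\infty$ for every $k$;
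\item[(A2)] the diagonals $(a(p,p+r))_p$, $0\le r<n$, are independent;
\item[(A3)] the $r$th diagonal is a segment of a stationary process, with covariance function $\rho_r$.
\end{itemize}
We call the ensemble \emph{standard} if these processes are ergodic, have variance $1$ and do not depend on $n$. This is the setting of \cite{Loewe}.

Put $\X_n=n^{-1/2}(a(p,q))_{p,q}$ and let $\mu_n$ be its ESD. A \emph{limit law} is a weak limit $\nu$ of $\E\mu_n$ along an infinite set $\mathcal N$ of dimensions. Limit laws are symmetric, as we recall below. We write $m_j(\nu)$ for the moments of $\nu$, and we call the supremum of its support the \emph{edge}. The semicircle law has $m_4=2$ and edge $2$.

Let $[x]$ be the integer nearest to $x$, let $\|x\|=|x-[x]|$, and let $e(x)=e^{2\pi ix}$. Define
\[
\theta_r=\sqrt6\,r-\sqrt3\,[\sqrt2\,r]-\sqrt2\,[\sqrt3\,r].
\]
With $\varphi_0,\varphi_1,\dots$ independent and uniform on $[0,1]$, set
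\begin{equation}\label{rot}
a(p,p+r)=\sqrt2\cos\big(2\pi(\varphi_r+p\,\theta_r)\big).
\end{equation}
On the main diagonal we use the frequency $\sqrt2$ instead of $\theta_0$. All frequencies are irrational, so this ensemble is standard.

\begin{theorem}\label{thm1}
\begin{itemize}
\item[(i)] The ESD of the ensemble \eqref{rot} converges weakly, almost surely, to a law $\nu$ of variance $1$ which is supported in $[-2\sqrt2,2\sqrt2]$ and satisfies
\[
m_4(\nu)=2+\frac{\kappa^2}{3},\qquad \kappa=\int_{-1/2}^{1/2}\frac{\sin\pi x}{\pi x}\,dx\approx0.87 .
\]
\item[(ii)] The same $\nu$ is the limit for a standard Gaussian ensemble in which each diagonal has a finite range of dependence.
\item[(iii)] There is a standard ensemble whose ESD converges to a law with edge less than $2$. There is another one for which the edge is finite and greater than $2$.
\end{itemize}
\end{theorem}

By (ii), the decay hypothesis in \cite[Theorem 2.1]{Loewe} has to be read as uniform in $r$. For the general result put
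\[
\sigma^2=\limsup_{n\to\infty}\max_p\sum_q\E\,\X_n(p,q)^2,\qquad
\sigma_*(n)^2=\sup_{\phi,\psi}\E|\langle\phi,\X_n\psi\rangle|^2,
\]
where $\phi,\psi$ run over the unit vectors of $\C^n$. Let $C_k$ be the $k$th Catalan number.

\begin{theorem}\label{thm2}
Assume (A1)--(A3), and let $\nu$ be a limit law along $\mathcal N$.
\begin{itemize}
\item[(i)] If $\sigma_*(n)\to0$ along $\mathcal N$, then $m_{2k}(\nu)\le C_k(2\sigma^2)^k$ for all $k$. In particular, the edge of $\nu$ is at most $2\sqrt2\,\sigma$.
\item[(ii)] Otherwise there is $K<\infty$ such that $e^{-Kt^2}\le\nu(|x|>t)\le2e^{-t^2/2}$ for all $t\ge1$.
\item[(iii)] The constant $2\sqrt2$ is optimal. More precisely, let $0<\eps\le\frac12$, keep the diagonals of \eqref{rot} with $r\le\eps n$ and $\|\sqrt2\,r\|\le\eps/2$, and set the others to zero. Then the ESD of $\X_n/\sigma$ has a compactly supported limit. As $\eps\to0$, this limit tends weakly to the law of $(S+S')/\sqrt2$, where $S,S'$ are classically independent standard semicircular variables.
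\end{itemize}
\end{theorem}

Thus the supremum of the finite edges of standard ensembles lies in $(2,2\sqrt2]$. We do not determine its value within this subclass.

\section{Proof of Theorem \ref{thm1}}
We begin with a moment formula valid under (A1)--(A3). Let $\pi$ be a pair partition of $\{1,\dots,2k\}$, with blocks $b=\{b^-<b^+\}$. Write $b\to c$ if $b^-<c^-<b^+<c^+$. In this case $b$ and $c$ \emph{cross}. Let $I_n=\{r\in\Z:0<|r|<n\}$.

A vector $\rr=(r_b)_{b\in\pi}$ defines a closed walk with step $r_b$ at time $b^-$ and step $-r_b$ at time $b^+$. Put $V_\pi(\rr)=(1-\text{diameter of the walk})_+$. This is a Lipschitz function on $\R^\pi$. For $\rr\in I_n^\pi$, the number of starting points from which the walk stays in $\{1,\dots,n\}$ is $nV_\pi(\rr/n)$. At each time $b^-$ such a walk has at most $n$ possible steps, so
\begin{equation}\label{vol}
n^{-k}\sum_{\rr\in I_n^\pi}V_\pi(\rr/n)\le1 .
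\end{equation}

The reduction in \cite[Section 5.1]{FL12} and \cite[Section 3]{Loewe} uses only (A1) and (A2). It shows that the odd moments of $\E\mu_n$ tend to $0$. It also shows that, up to $o(1)$, the $2k$th moment comes from the walks just described with distinct $|r_b|$. The two entries belonging to a block $b$ lie on the same diagonal. Their displacement is the sum of the steps between $b^-$ and $b^+$, namely
\[
t_b(\rr)=\sum_{c:\,b\to c}r_c-\sum_{c:\,c\to b}r_c .
\]
Only $O(n^{k-1})$ vectors $\rr$ have a repeated or vanishing $|r_b|$. Hence
\begin{equation}\label{mom}
\frac1n\E\tr\X_n^{2k}=n^{-k}\sum_{\pi}\sum_{\rr\in I_n^\pi}V_\pi(\rr/n)\prod_{b\in\pi}\rho_{|r_b|}\big(t_b(\rr)\big)+o(1).
\end{equation}
By \eqref{vol} these moments are bounded in $n$. So they converge along $\mathcal N$ to the moments of the limit law $\nu$, and
\begin{equation}\label{gauss}
m_{2k}(\nu)\le(2k-1)!!,\qquad m_{2k-1}(\nu)=0.
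\end{equation}
In particular $\nu$ is symmetric and determined by its moments. The bound $\E(\tr\X_n^j-\E\tr\X_n^j)^4=O(n^2)$ of \cite[Section 3]{Loewe}, which follows \cite{BDJ}, also uses only (A1) and (A2). It turns convergence in expectation into almost sure convergence.

We shall combine \eqref{mom} with the identity
\begin{equation}\label{alt}
\sum_b\vartheta_b\,t_b(\rr)=\sum_{b\to c}(\vartheta_br_c-\vartheta_cr_b),
\end{equation}
valid for any real numbers $\vartheta_b$. For a function $\Gamma$ on $I_n^2$ put
\[
\|\Gamma\|_\square=n^{-2}\max_{|f|,|g|\le1}\Big|\sum_{r,s\in I_n}f(r)g(s)\Gamma(r,s)\Big| .
\]
The next lemma says that one oscillating crossing makes a term negligible.

\begin{lemma}\label{cut}
Let $b\ne c$ be blocks of $\pi$ and let $|\Gamma|\le1$. Let $F,G$ be functions on $I_n^\pi$, bounded by $1$, such that $F$ does not depend on $r_c$ and $G$ does not depend on $r_b$. Then
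\[
n^{-k}\sum_{\rr\in I_n^\pi}V_\pi(\rr/n)\,\Gamma(r_b,r_c)F(\rr)G(\rr)=O_k\big(\|\Gamma\|_\square^{1/3}\big).
\]
\end{lemma}
\begin{proof}
In the argument of $V_\pi$, round $r_b/n$ and $r_c/n$ to multiples of $1/L$. The error is $O_k(1/L)$. Fix the two rounded values and all other variables. The sum over $r_b,r_c$ is then at most $n^2\|\Gamma\|_\square$ in modulus. This gives the bound $O_k(1/L+L^2\|\Gamma\|_\square)$, and we optimise $L$.
\end{proof}

We treat several versions of \eqref{rot} together. Let $h:\Z\to\{0,1\}$ be even and of period $8$, and use the frequencies $\theta_r'=\theta_r+h(r)/2$. For $0<\eps\le1$, keep only the diagonals with $r\le\eps n$ and $\|\sqrt2r\|\le\eps/2$. The choice $h=0$, $\eps=1$ gives \eqref{rot} itself.

For $\zeta=(x,y,j)$ and $\zeta'=(x',y',j')$ in $[-\frac12,\frac12]^2\times\Z/8\Z$ define, modulo $1$,
\[
\Lambda(\zeta,\zeta')=xy'+x'y+\tfrac12\big(j'h(j)+jh(j')\big).
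\]
A colouring $\chi:\pi\to\{\pm1\}$ is \emph{proper} if crossing blocks have different colours.

\begin{lemma}\label{limit}
The ESD of this ensemble converges to the symmetric law with moments
\begin{equation}\label{lim}
m_{2k}=\Big(\frac\eps2\Big)^k\sum_\pi\int_{[-\eps,\eps]^\pi}V_\pi(\mathbf u)\,d\mathbf u\sum_{\chi\ \mathrm{proper}}\E\prod_{b\to c}e\big(\chi_b\Lambda(\zeta_b,\zeta_c)\big),
\end{equation}
where the $\zeta_b$ are independent and uniform on $[-\frac\eps2,\frac\eps2]\times[-\frac12,\frac12]\times\Z/8\Z$.
\end{lemma}
\begin{proof}
Put $x_r=\sqrt2r-[\sqrt2r]$, $y_r=\sqrt3r-[\sqrt3r]$ and $\zeta(r)=(x_r,y_r,r\bmod8)$. Modulo $1$ we have
\[
x_ry_s\equiv\sqrt6\,rs-\sqrt2\,r[\sqrt3s]-\sqrt3\,s[\sqrt2r].
\]
Adding the same identity with $r$ and $s$ exchanged gives
\begin{equation}\label{key}
s\theta'_r+r\theta'_s\equiv\Lambda(\zeta(r),\zeta(s))\pmod1 .
\end{equation}
The numbers $1,\sqrt2,\sqrt3,\sqrt6$ are rationally independent. By Weyl's theorem, the points $(r/n,\zeta(r),\sqrt6r\bmod1)$, $r\in I_n$, become equidistributed. Since $\theta_r=\sqrt3x_r+\sqrt2y_r-\sqrt6r$, the sequence $2\theta_r$ is equidistributed modulo $1$.

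For a retained diagonal, $\rho_{|r|}(t)=\frac12\sum_{\chi=\pm1}e(\chi t\theta'_r)$, whatever the sign of $r$. Insert this in \eqref{mom} and use \eqref{alt}. We obtain a sum over all colourings, each of weight $2^{-k}$, in which a crossing $b\to c$ contributes the factor $e(\chi_b\theta'_{r_b}r_c-\chi_c\theta'_{r_c}r_b)$.

If $\chi_b=\chi_c$, then by \eqref{key} this factor is $\Gamma(r_b,r_c)$ or its conjugate, where
\[
\Gamma(r,s)=e(2s\theta_r)\,e\big(-\Lambda(\zeta(r),\zeta(s))\big).
\]
Splitting into residue classes and expanding in a power series, we write the second factor as an absolutely summable combination of products $f(r)g(s)$ with $|f|,|g|\le1$. For the first factor, Cauchy--Schwarz and the equidistribution of $2\theta_r$ give
\[
\Big|\sum_{r,s}f(r)g(s)e(2s\theta_r)\Big|^2\le2n\sum_{r,r'\in I_n}\min\big(2n,\|2\theta_r-2\theta_{r'}\|^{-1}\big)=o(n^4).
\]
So $\|\Gamma\|_\square\to0$, and Lemma \ref{cut} removes every colouring that is not proper.

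If $\chi_b=-\chi_c$, the factor is $e(\chi_b\Lambda(\zeta(r_b),\zeta(r_c)))$. Equidistribution now yields \eqref{lim}.
\end{proof}

A properly coloured pair partition consists of a subset of $\{1,\dots,2k\}$, together with non-crossing pair partitions of this subset and of its complement. Their number is therefore
\begin{equation}\label{count}
\sum_{j=0}^k\binom{2k}{2j}C_jC_{k-j}=\E(S+S')^{2k}\le16^k .
\end{equation}
With \eqref{vol} this gives $m_{2k}\le8^k$ in \eqref{lim}. So all these laws are supported in $[-2\sqrt2,2\sqrt2]$.

Take $\eps=1$. Then $m_2=1$. For $k=2$ the two non-crossing partitions contribute $1$ each. The crossing partition has two proper colourings, and $\int V_\pi=\iint(1-|u|-|v|)_+\,du\,dv=\frac23$. Moreover $\E e(xy')=\kappa$ for independent uniform $x,y'\in[-\frac12,\frac12]$. Thus
\begin{equation}\label{four}
m_4=2+\frac{\kappa^2}{3}\,\E(-1)^{j'h(j)+jh(j')},
\end{equation}
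with $j,j'$ independent and uniform modulo $8$. For $h=0$ this proves (i).

For (ii) take Gaussian diagonals with covariance
\[
\rho_r(t)=\Big(1-\frac{|t|}{(r+1)^2}\Big)_+\cos(2\pi t\theta_r),
\]
a product of two positive definite functions. Each diagonal has a finite range of dependence and is therefore ergodic. Only displacements $|t|<n$ contribute to \eqref{mom}. For these, and for $r\ge n^{2/3}$, we have changed the covariance by at most $n^{-1/3}$. Vectors $\rr$ with some $|r_b|<n^{2/3}$ contribute $o(1)$. So the limit is unchanged.

We turn to (iii). Let $h(j)=0$ for $j\equiv\pm1\pmod 8$ and $h(j)=1$ otherwise. The sign in \eqref{four} is $1$ if $j,j'$ are both even and $-1$ if exactly one is even. It has mean $0$ if both are odd. Hence $m_4=2-\kappa^2/12$. We thus have compactly supported limits of standard ensembles for which $\Delta=m_4-2$ has either sign.

In either ensemble, replace $a(p,q)$ by $\sqrt t\,a(p,q)+\sqrt{1-t}\,g(p,q)$, where the $g(p,q)$, $p\le q$, are new independent standard Gaussians and $t>0$ is small. The diagonals remain ergodic, because the product of an ergodic system with a Bernoulli shift is ergodic. By Pastur's theorem \cite{Pastur}, the new limit $\nu_t$ is the free convolution of the old limit, dilated by $\sqrt t$, with the semicircle law of variance $1-t$. It has compact support.

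Free cumulants add under free convolution, and those of a compactly supported law grow at most exponentially \cite{NS}. So the Cauchy transform $G$ of $\nu_t$ satisfies $F(G(x))=x$ near infinity, where $F$ is analytic and
\[
F(z)=z^{-1}+z+\Delta t^2z^3+O(t^3)\qquad\text{uniformly for }0<|z|\le2 .
\]

Suppose $\Delta<0$. We have $|F(e^{iu})|^2=4\cos^2u+4\Delta t^2\cos u\cos3u+O(t^3)$. Near the points where $\cos^2u=1$, the product $\cos u\cos 3u$ is close to $1$. Hence $\max_{|z|=1}|F(z)|<2$ for small $t$. Lagrange inversion gives
\[
m_j(\nu_t)=\frac1{2\pi i(j+1)}\oint_{|z|=1}F(z)^{j+1}\,dz ,
\]
so the edge is less than $2$.

Suppose $\Delta>0$. For small $t$, the minimum of $F$ on $(0,2]$ is attained at an interior point $z_0$, and $F(z_0)>2$. Assume that the edge is at most $2$. Then $G$ is positive and analytic on $(2,\infty)$. As $x$ decreases, the identity $F(G(x))=x$ persists as long as $G(x)<2$. It implies $F'(G(x))G'(x)=1$, so $G$ never reaches $z_0$. Thus $x=F(G(x))\ge F(z_0)$ for every $x>2$, a contradiction. This proves Theorem \ref{thm1}.

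\section{Proof of Theorem \ref{thm2}}
Part (iii) follows from Lemma \ref{limit} with $h=0$. The limit has compact support, and $\sigma^2=2\eps^2$ by equidistribution. In \eqref{lim} we have $V_\pi=1-O_k(\eps)$ and $\|\Lambda\|\le\eps/2$. By \eqref{count}, $m_{2k}/\sigma^{2k}\to2^{-k}\E(S+S')^{2k}$ as $\eps\to0$. The law of $(S+S')/\sqrt2$ has edge $2\sqrt2$. By (ii), these ensembles satisfy the hypothesis of (i), so the constant there cannot be lowered.

For (i) and (ii) we use the unitary operators on $\ell^2(\Z)$ given by
\[
W_{r,\vartheta}\,\delta_p=e(p\vartheta)\delta_{p+r},\qquad Q_\xi=W_{0,\xi}.
\]
We identify $\C^n$ with the vectors supported in $\{1,\dots,n\}$. Write $\rho_r(t)=\int e(t\vartheta)\,\lambda_r(d\vartheta)$, where $\lambda_r$ is a measure on $[-\frac12,\frac12]$ of mass $\rho_r(0)\le1$. Put
\[
\Omega_n(\phi,\psi)=\frac1n\sum_{r=1}^{n-1}\int|\langle\phi,W_{r,\vartheta}\psi\rangle|^2\,\lambda_r(d\vartheta).
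\]
This is unchanged when $\phi$ and $\psi$ are translated together. For $\phi,\psi\in\C^n$ the $r$th integral equals $\E|\sum_p\overline{\phi(p+r)}\,a(p,p+r)\psi(p)|^2$. For unit vectors in $\C^n$, Parseval's identity in $\xi$ gives
\begin{equation}\label{par}
\Omega_n(\phi,\psi)\le\int_0^1\E|\langle Q_\xi\phi,\X_nQ_\xi\psi\rangle|^2\,d\xi\le\sigma_*(n)^2,
\end{equation}
and the independence of the diagonals gives
\begin{equation}\label{conv}
\E|\langle\phi,\X_n\psi\rangle|^2\le2\Omega_n(\phi,\psi)+2\Omega_n(\psi,\phi)+1/n .
\end{equation}

\medskip\noindent\textbf{Gaussian tails.}
We prove (ii). By \eqref{mom} we may take the entries to be jointly Gaussian. By \eqref{conv} there are $\tau\in(0,1)$ and, for infinitely many $n\in\mathcal N$, unit vectors in $\C^n$ with $\Omega_n(\phi,\psi)\ge\tau$. Put $\eta=\tau/8$, and let $\Omega_n'$ be the part of $\Omega_n$ with $r\le(1-4\eta)n$. Each $r$ contributes at most $1/n$, so $\Omega_n'(\phi,\psi)\ge\tau/2$.

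Cut $\{1,\dots,n\}$ into at most $2/\eta$ intervals of length at most $\eta n$. The square root of $\Omega_n'$ is a seminorm in each argument. We can therefore replace $\phi,\psi$ by unit vectors, each supported in one interval, with $\Omega_n'(\phi,\psi)\ge\tau'$. Here $\tau'>0$ depends only on $\tau$. Since $\Omega_n'(\phi,\psi)>0$, the union of the two supports has diameter at most $(1-2\eta)n$. So at least $\eta n$ joint translates $(\phi_l,\psi_l)$ lie in $\C^n$.

The matrix $\sum_l\int_0^1(Q_\xi\psi_l)(Q_\xi\psi_l)^*d\xi$ is diagonal, with entries $\sum_l|\psi_l(p)|^2\le1$. With Jensen's inequality this gives
\[
\tr\X_n^{2k}\ge\sum_l\int_0^1\langle Q_\xi\psi_l,\X_n^{2k}Q_\xi\psi_l\rangle\,d\xi\ge\sum_l\int_0^1|\langle Q_\xi\phi_l,\X_nQ_\xi\psi_l\rangle|^{2k}\,d\xi .
\]
A complex-valued centred Gaussian variable $Y$ satisfies $\E|Y|^{2k}\ge(2k-1)!!\,(\E|Y|^2/2)^k$. By Jensen's inequality in $\xi$ and \eqref{par},
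\[
m_{2k}(\nu)\ge\eta\,(\tau'/2)^k(2k-1)!! .
\]
We also have $m_{4k}\le(4k-1)!!\le4^k((2k-1)!!)^2$. The Paley--Zygmund inequality yields
\[
\nu\big(x^{2k}>m_{2k}/2\big)\ge\frac{m_{2k}^2}{4m_{4k}}\ge\frac{\eta^2}{4}\Big(\frac{\tau'}4\Big)^{2k}.
\]
As $(m_{2k}/2)^{1/(2k)}$ is at least a constant times $\sqrt k$, taking $k$ of order $t^2$ proves the lower bound in (ii). The upper bound is Chernoff's inequality with \eqref{gauss}.

\medskip\noindent\textbf{The bound on the edge.}
From now on $n\in\mathcal N$ and $\sigma_*(n)\to0$. We will split the diagonals into two classes such that crossings within a class are negligible, as they were in Lemma \ref{limit}. First we reduce to one frequency per diagonal.

\begin{lemma}\label{sample}
There are sets $R=R_n\subset I_n$ and functions $\vartheta=\vartheta_n:R\to[-\frac12,\frac12]$ such that, with $\Gamma(r,s)=e(\vartheta(r)s-\vartheta(s)r)$, the following hold.
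\begin{itemize}
\item[(a)] $m_{2k}(\nu)=\lim_n n^{-k}\sum_\pi\sum_{\rr\in R^\pi}V_\pi(\rr/n)\prod_{b\to c}\Gamma(r_b,r_c)$ for every $k$.
\item[(b)] $\max_{1\le p\le n}\#\{r\in R:1\le p+r\le n\}\le(\sigma^2+o(1))n$.
\item[(c)] $\sum_{r\in R}|\langle\phi,W_{r,\vartheta(r)}\psi\rangle|=o(n)$, uniformly over unit vectors $\phi,\psi\in\C^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Independently for $r=1,\dots,n-1$, put both $r$ and $-r$ into $R$ with probability $\rho_r(0)$. In that case draw $\vartheta(r)$ from $\lambda_r/\rho_r(0)$ and set $\vartheta(-r)=-\vartheta(r)$. It suffices to prove (a)--(c) in probability, since a diagonal argument then selects suitable realisations.

By \eqref{mom} and \eqref{alt}, the mean of the expression in (a) tends to $m_{2k}(\nu)$. Terms with disjoint sets $\{|r_b|\}$ are independent, so its variance is $O(1/n)$. Part (b) follows from Hoeffding's inequality and a union bound over $p$.

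For (c) we may restrict to $r>0$, because $W_{-r,-\vartheta}$ is a unimodular multiple of $W_{r,\vartheta}^*$. Let $T_r$ be the compression of $W_{r,\vartheta(r)}$ to $\C^n$ if $r\in R$, and let $T_r=0$ otherwise. It is enough to bound $\sum_r|f(T_r)|$ uniformly over the functions $f(T)=\operatorname{Re}\langle\phi,T\psi\rangle$. For fixed $f$ the mean is at most $n\sigma_*(n)$, by Cauchy--Schwarz and \eqref{par}. Let $Y=\sum_r\pm T_r$ with independent fair signs. Symmetrisation and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\sup_f\Big|\sum_r\big(|f(T_r)|-\E|f(T_r)|\big)\Big|\le4\,\E\sup_f|f(Y)|=4\,\E\|Y\|_{\mathrm{op}} .
\]
Finally $\E\|Y\|_{\mathrm{op}}^4\le\E\tr(Y^*Y)^2\le3n^3$, so the right side is $o(n)$.
\end{proof}

Put $z(r)=(r,\lfloor n\vartheta(r)\rfloor)\in\Z^2$, $u_r=n\vartheta(r)-\lfloor n\vartheta(r)\rfloor$ and $Z=z(R)$. The points of $Z$ lie in $[-n,n]^2$ and have distinct first coordinates. With $\omega(z,w)=z_2w_1-z_1w_2$ we have
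\begin{equation}\label{round}
\Gamma(r,s)=e\big(\omega(z(r),z(s))/n\big)\,e(u_rs/n)\,e(-u_sr/n).
\end{equation}

To avoid repeated passage to subsequences, fix a non-principal ultrafilter on $\mathcal N$. A statement holds for \emph{most} $n$ if it holds on a member of the ultrafilter. The symbols $O$ and $\gg$ now refer to most $n$, with constants independent of $n$. A \emph{family} is a sequence $A=(A_n)$ of subsets of $\Z^2$ whose coordinates are $O(n)$. We suppress the index $n$. The \emph{density} of $A$ is the ultralimit of $|A|/n$, and $A$ is \emph{large} if its density is positive.

Write $A\perp B$ if, for every $\eps>0$, the set $A$ can be split into $O_\eps(1)$ pieces such that
\[
\Big\|\frac{\omega(z-z',w)}{2n}\Big\|\le\eps\qquad\text{for all $z,z'$ in the same piece and all $w\in B$.}
\]
This relation passes to subfamilies.

We need three facts about finite non-empty subsets of $\Z^2$, see \cite[Chapters 2 and 5]{TV}.
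\begin{itemize}
\item \emph{Ruzsa's covering lemma.} If $|A+A'|\le K|A'|$, then $A\subset F+A'-A'$ for some $F\subset A$ with $|F|\le K$.
\item \emph{The Balog--Szemer\'edi--Gowers theorem.} If $z+z'=z''+z'''$ has at least $|A_0|^3/K$ solutions in $A_0$, then some $A\subset A_0$ satisfies $|A|\gg_K|A_0|$ and $|A+A|=O_K(|A|)$.
\item \emph{Freiman's theorem.} If $|A+A|\le K|A|$, then $A$ lies in a progression $\{v_0+\sum_{i=1}^dl_iv_i:l_i\in\Z,\ 0\le l_i<L_i\}$ with $v_i\in\Z^2$, $d=O_K(1)$ and $\prod_iL_i=O_K(|A|)$.
\end{itemize}

\begin{lemma}\label{perp}
Let $A\perp B$.
\begin{itemize}
\item[(a)] We have $B\perp A$. Moreover, both sets can be split into $O_\eps(1)$ pieces so that $\omega/(2n)$ varies by at most $\eps$ modulo $1$ on each product of pieces.
\item[(b)] If $A'\perp B$, then $A\pm A'\perp B$.
\item[(c)] $|A||B|=O(n^2)$.
\item[(d)] If $B\perp A'$ and $A'\perp B'$, with $B$ and $A'$ large, then $A\perp B'$.
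\end{itemize}
\end{lemma}
\begin{proof}
(a) Split $A$ with accuracy $\eps/3$ and choose a point $z^i$ in each piece. Then split $B$ according to the values of all $\omega(z^i,w)/(2n)$ modulo $1$, with accuracy $\eps/3$.

(b) Fix one representation of each element of $A\pm A'$, and classify it by the pieces of its two summands.

(c) Let $A^\circ,B^\circ$ be the largest pieces in (a) for $\eps=1/12$. The sum of $e(\omega/n)$ over $A^\circ\times B^\circ$ has modulus at least $\frac12|A^\circ||B^\circ|$. On the other hand, the matrix $e(\omega(z,w)/n)$ indexed by $(\Z/n\Z)^2$ is $n$ times a unitary matrix, and each residue class contains $O(1)$ points of a family. So the sum is $O(n|A^\circ|^{1/2}|B^\circ|^{1/2})$.

(d) By (a) and (b), $A+A'\perp B$. By (c), $|A+A'|=O(n)=O(|A'|)$. Hence $A\subset F+A'-A'$ with $F\subset A$ and $|F|=O(1)$. Splitting $F$ into points shows $F\perp B'$. Now apply (b).
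\end{proof}

The next lemma shows that this relation is the only obstruction to oscillation. For $Z'\subset Z$, let $\Gamma_{Z'}(r,s)$ equal $\Gamma(r,s)$ if $r,s\in R$ and $z(r),z(s)\in Z'$, and let it be $0$ otherwise.

\begin{lemma}\label{inverse}
For every $\delta>0$ there is $\gamma(\delta)>0$ with the following property. If $Z'\subset Z$ and $\|\Gamma_{Z'}\|_\square\ge\delta$ for most $n$, then there are $A,B\subset Z'$ of density at least $\gamma(\delta)$ with $A\perp B$.
\end{lemma}
\begin{proof}
Unless marked otherwise, constants in this proof depend only on $\delta$. Expand the last two factors of \eqref{round} in power series. With $\delta_1=e^{-4\pi}\delta$ we find $|f|,|g|\le1$ such that
\[
\Big|\sum_{z\in Z'}f(z)\hat g(z)\Big|\ge\delta_1n^2,\qquad\text{where }\hat g(z)=\sum_{w\in Z'}g(w)e(\omega(z,w)/n).
\]
Since $|Z'|\le2n$, the set $A_0=\{z\in Z':|\hat g(z)|\ge\delta_1n/4\}$ has at least $\delta_1n/4$ elements. Choose unimodular numbers $\beta(z)$ with $\beta\hat g=|\hat g|$. For $A\subset A_0$ put $H_A(w)=\sum_{z\in A}\beta(z)e(\omega(z,w)/n)$. Summing against $g$ gives
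\begin{equation}\label{her}
\sum_{w\in Z'}|H_A(w)|\ge\delta_1n|A|/4\qquad\text{for every }A\subset A_0 .
\end{equation}

By H\"older's inequality, $\sum_{w\in Z'}|H_{A_0}(w)|^4\gg n^5$. Each residue class modulo $n$ contains at most two points of $Z'$. Extending the sum to $(\Z/n\Z)^2$ and using orthogonality, we find $\gg n^3$ quadruples in $A_0$ with $z+z'-z''-z'''\in n\Z^2$. This vector has $O(1)$ possible values, and by Cauchy--Schwarz no value is more frequent than $0$. The theorems of Balog--Szemer\'edi--Gowers and Freiman now give $A\subset A_0$ with $|A|\gg n$, contained in a progression as above with $d=O(1)$ and $L=\prod_iL_i=O(n)$.

By \eqref{her}, the set
\[
B=\{w\in Z':|H_A(w)|\ge\delta_2|A|\},\qquad\delta_2=\delta_1/16,
\]
has at least $\delta_1n/8$ elements. It remains to show $B\perp A$.

Choose coordinates $l(z)\in\Z^d$ in the progression for each $z\in A$. On the torus $(\R/2\Z)^d$ consider
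\[
P(\xi)=\sum_{z\in A}\beta(z)e(l(z)\cdot\xi),\qquad
|\xi|_*=\max_iL_i\operatorname{dist}(\xi_i,2\Z),\qquad
\xi(w)=\big(\omega(v_i,w)/n\big)_{i=1}^d .
\]
Then $|P(\xi(w))|=|H_A(w)|$ and $|P(\xi)-P(\xi')|\le2\pi d|A|\,|\xi-\xi'|_*$. Let $\eps\le\delta_2/(4\pi d)$. For $w\in B$, we have $|P|\ge\delta_2|A|/2$ on the open ball of radius $\eps$ around $\xi(w)$. This ball has Haar probability $\eps^d/L$, whereas $\int|P|^2=|A|$. So at most $4L/(\delta_2^2\eps^d|A|)=O_\eps(1)$ of these balls can be disjoint.

It follows that $B$ splits into $O_\eps(1)$ pieces whose images under $\xi$ have diameter at most $4\eps$. Refine the splitting so that $\omega(v_0,w)/(2n)$ varies by at most $\eps$ modulo $1$ on each piece. For $w,w'$ in one piece and $z\in A$ we then have $\|\omega(z,w-w')/(2n)\|\le(2d+1)\eps$.
\end{proof}

The hypothesis $\sigma_*(n)\to0$ enters through the following lemma.

\begin{lemma}\label{loop}
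No large family $A\subset Z$ satisfies $A\perp A$.
\end{lemma}
\begin{proof}
Suppose that $A\perp A$ and that $A$ has density $16\eta>0$. Note that $\eta\le\frac18$. Discard the points with $|z_1|>(1-4\eta)n$, of which there are at most $8\eta n$. By Lemma \ref{perp}(a), the identity $\omega(z,z)=0$ and the pigeonhole principle, what remains contains a large family $D$ lying in a square of side $\eta n$, with $\|\omega/(2n)\|\le\frac16$ on $D\times D$. By Lemma \ref{perp}(b) and (c), $|D+D|=O(n)$.

For $z\in\Z^2$ define $U_z\delta_p=e\big((p+z_1/2)z_2/n\big)\delta_{p+z_1}$. A direct computation gives
\[
U_zU_w=e\big(\omega(z,w)/(2n)\big)\,U_{z+w}.
\]
Put $M=\sum_{z\in D}U_z$. Then $M^2=\sum_{y\in D+D}\alpha_yU_y$, where $\operatorname{Re}\alpha_y$ is at least half the number of representations $y=z+w$ with $z,w\in D$. Distinct points $y,y'\in D+D$ satisfy $|y_2-y_2'|<n$, and hence $\sum_{p=1}^n\langle U_y\delta_p,U_{y'}\delta_p\rangle=0$. So for some $p$,
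\[
\|M^2\delta_p\|_2^2\ge\sum_y|\alpha_y|^2\ge\frac{|D|^4}{4|D+D|}\gg n^3 .
\]
Also $\|M\delta_p\|_2^2=|D|$, because the first coordinates in $D$ are distinct.

Let $\psi$ and $\phi$ be the unit vectors in the directions of $M\delta_p$ and $M^2\delta_p$. Then $\sum_{z\in D}|\langle\phi,U_z\psi\rangle|\ge\langle\phi,M\psi\rangle\gg n$. Thus, for some constant $\tau>0$, at least $\tau n$ points $z(r)\in D$ satisfy $|\langle\phi,U_{z(r)}\psi\rangle|\ge\tau$. The union of the supports of $\phi$ and $\psi$ has diameter at most $(1-3\eta)n$. A joint translation does not change these moduli, so we may assume $\phi,\psi\in\C^n$.

There is $u\in[0,1]$ such that $|u_r-u|\le\tau/(4\pi)$ for $\gg n$ of these $r$. For them, $\|Q_{(u_r-u)/n}\psi-\psi\|_2\le\tau/2$. Since $W_{r,\vartheta(r)}$ is a unimodular multiple of $U_{z(r)}Q_{u_r/n}$, we get $|\langle\phi,W_{r,\vartheta(r)}Q_{-u/n}\psi\rangle|\ge\tau/2$. This contradicts Lemma \ref{sample}(c).
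\end{proof}

\begin{lemma}\label{split}
For every $\delta>0$ there is a partition $Z=Z^+\cup Z^-$ such that $\|\Gamma_{Z^\pm}\|_\square<\delta$ for most $n$.
\end{lemma}
\begin{proof}
Consider the graph whose vertices are the large subfamilies of $Z$ and whose edges are given by $\perp$. Delete its isolated vertices. By Lemma \ref{perp}(d), the endpoints of every walk of length three are adjacent. A closed walk of odd length could therefore be shortened to a loop, which Lemma \ref{loop} excludes. So the graph has a proper colouring with colours $+$ and $-$.

Two vertices $A,A'$ with large intersection have the same colour. Indeed, if $B,B'$ are neighbours of $A,A'$, then $A,B,A\cap A',B',A'$ is a walk of length four.

Among all finite unions of vertices of colour $-$, including the empty union, choose $Z^-$ with density within $\gamma(\delta)/2$ of the supremum. Put $Z^+=Z\setminus Z^-$. By Lemma \ref{inverse}, it suffices to show that neither part contains a pair $A\perp B$ with densities at least $\gamma(\delta)$.

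If $A,B\subset Z^-$, then each has large intersection with one of the vertices forming $Z^-$. So both have colour $-$, which is impossible. If $A,B\subset Z^+$, then one of them has colour $-$. Adding it to $Z^-$ would raise the density above the supremum.
\end{proof}

We can now prove (i). In the sum of Lemma \ref{sample}(a), colour each block $b$ according to whether $z(r_b)$ lies in $Z^+$ or in $Z^-$. By Lemmas \ref{cut} and \ref{split}, the colourings that are not proper contribute $O_k(\delta^{1/3})$.

In the remaining terms, bound each factor $\Gamma$ by $1$. This leaves $n^{-k-1}$ times the number of properly coloured pairs $(\pi,\rr)$, together with a starting point from which the walk stays in $\{1,\dots,n\}$. There are $C_k$ possibilities for the set of opening times $b^-$, and $n$ for the starting point. Now follow the walk. At an opening time there are at most $(\sigma^2+o(1))n$ possible steps, by Lemma \ref{sample}(b), and the step determines the colour. At a closing time there are at most two possibilities. Indeed, blocks of equal colour do not cross, so the block being closed is the most recently opened among the open blocks of its colour. Taking the ultralimit gives
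\[
m_{2k}(\nu)\le C_k(2\sigma^2)^k+O_k(\delta^{1/3}).
\]
Let $\delta\to0$. Since $C_k\le4^k$, the edge is at most $2\sqrt2\,\sigma$. This proves Theorem \ref{thm2}.

\begin{example}
The bound on the individual variances in (A1) cannot be replaced by a bound on $\sigma$. Fix $0\le q<1$, and let $f$ be an even continuous probability density on $\R/\Z$ with $\int e(x)f(x)\,dx=\sqrt q$. For $N\ge2$, choose $\gamma_1,\dots,\gamma_N$ so that $1,\gamma_1,\dots,\gamma_N$ are rationally independent. Take Gaussian diagonals with
\[
\rho_r(t)=\frac12\prod_{j=1}^Nf(\gamma_jr)\sum_{j=1}^N\cos(2\pi\gamma_jt)\qquad\text{for }r\le n/N,
\]
and $\rho_r=0$ otherwise. Then $\sigma=1$. For fixed $N$ the variances are bounded, so \eqref{mom} applies after scaling. By Weyl's theorem the $2k$th moment tends to
\[
\sum_\pi\big(1+O_k(1/N)\big)\,N^{-k}\sum_{(j_b)\in\{1,\dots,N\}^\pi}\E\prod_b\cos\big(2\pi t_b(\xi^{j_b})\big),
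\]
where all coordinates of $\xi^1,\dots,\xi^N\in(\R/\Z)^\pi$ are independent with density $f$. If the $j_b$ are distinct, the factors are independent, and the expectation is $q^{\mathrm{cr}(\pi)}$, where $\mathrm{cr}(\pi)$ is the number of crossings.

Now let $N$ tend to infinity sufficiently slowly with $n$. Then $\sigma=1$, the largest variance grows as slowly as we wish, and the even moments of $\E\mu_n$ tend to $\sum_\pi q^{\mathrm{cr}(\pi)}$. These are the moments of the $q$-Gaussian law, whose edge is $2/\sqrt{1-q}$ \cite{BKS}. So every finite edge beyond $2\sqrt2$ occurs as soon as the variances may be unbounded.
\end{example}

\end{document}
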